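\documentclass[aps,prb,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Continuous replica-symmetry breaking in the mean-field Potts glass at low temperatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that the mean-field Potts glass with Gaussian pair couplings has a phase with continuous replica-symmetry breaking. The result holds for any number of states, any mean exchange and any external field, at all sufficiently low temperatures $T$. No symmetry among the states is assumed. For every minimizer of the matrix-valued Parisi functional, the Parisi measure has an atom at the largest overlap and a smooth positive density on an adjacent interval, where the solution is marginally stable. The absolutely continuous part carries asymptotically at least one half of the weight as $T\to0$. No finite number of replica hierarchies gives the exact free energy. For the symmetric solution of the balanced model we further show that the interval does not shrink as $T\to0$, and that the density at an overlap $t$ in it is of order $T(1-t)^{-3/2}$.
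\end{abstract}
\maketitle

\section{Introduction}

Replica-symmetry breaking (RSB) is the way in which mean-field theory describes the equilibrium of a glass. It may be discrete, with finitely many hierarchies of states, or continuous, as in Parisi's solution of the Sherrington--Kirkpatrick (SK) model.\cite{Parisi80} The Potts glass\cite{ES83} is the standard test of how general the continuous form is. Its spins are vectors without reflection symmetry, and it was once argued that the Parisi scheme fails for such models.\cite{GE85} Gross, Kanter and Sompolinsky\cite{GKS85} predicted one-step RSB below the glass transition and a second transition, at a lower temperature, to a phase with continuous RSB. Jani\v s, Kauch and Kl\'\i\v c\cite{JKK15} compared the Ising, Potts and $p$-spin glasses. From the negative low-temperature entropy of the one-step solutions they inferred that all of these models need continuous RSB, whether or not the spins have reflection symmetry.

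For Ising spins much of this picture is now rigorous. Auffinger, Chen and Zeng\cite{ACZ20} proved that infinitely many hierarchies are needed at zero temperature. Zhou established continuous RSB in the SK model near the critical temperature\cite{Zhou25} and in the pure $p$-spin glass at low temperatures.\cite{Zhou26} Lopatto treated the whole glassy phase of the SK model\cite{Lop26} and also the model in a field,\cite{Lop26b} and the zero-temperature case was settled in Refs.~\onlinecite{Chen26,OAI26}. These results concern a scalar order parameter and a Parisi equation in one space dimension. For the Potts glass, Panchenko\cite{Pan18} proved a Parisi formula whose order parameter is a path of matrices. Bates and Sohn\cite{BS24} reduced it to a scalar when all states are equally populated, but this symmetry can be spontaneously broken,\cite{Mou24} and the Parisi equation stays multidimensional in any case. Some general properties of the minimizers are known.\cite{ChenPDE,ChenPotts,CM24} For three or more states we know of no earlier proof that, at some positive temperature, finitely many hierarchies do not suffice.

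In this paper we prove that the Potts glass has continuous RSB at all sufficiently low temperatures. We first turn the entropy argument into an inequality valid at every level of the hierarchy. We use it to show that, at the deepest levels, almost every undecided spin hesitates between only two states. The stability function then becomes, to leading order, a sum of contributions from pairs of states. Lopatto excludes gaps in the support of the Parisi measure by showing that the Ising stability function has no local maximum on a gap.\cite{Lop26} That property is lost when functions are added. Building on his inequalities, we prove that each pair contribution is quantitatively convex, which survives both the summation and the corrections to it.

\section{Mean-field Potts glass}

\subsection{Free energy and order parameters}

The spins $\sigma_1,\dots,\sigma_N$ take $p\ge2$ values and have the Hamiltonian
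\begin{equation}
\mathcal H=-\sum_{i<j}J_{ij}\,\delta_{\sigma_i\sigma_j}-\sum_i h_{\sigma_i}\ ,
\end{equation}
where $h\in\mathbb R^p$ and the $J_{ij}$ are independent Gaussian variables with mean $J_0/N$ and variance $1/N$. We assume $T=1/\beta\le1$ throughout. For a probability vector $d$, let $F(d)$ be the limit of $(\beta N)^{-1}\E\ln Z$ at $J_0=0$, $h=0$, where the partition sum is restricted to configurations in which the proportions of the states approach $d$. We write $D=\diag(d)$ and $\mathbf 1=(1,\dots,1)$. Symmetric matrices carry the positive semidefinite order, the product $V\cdot V'=\tr VV'$ and the corresponding norm $|V|$.

A trial state $(\lambda,q,\mu)$ consists of a vector $\lambda\in\mathbb R^p$, a probability measure $\mu$ on $[0,1]$, and a nondecreasing matrix path with $q(0)=0$, $q(1)=D$ and $\tr q(t)=t$. Thus $t$ is the overlap, the fraction of sites at which two replicas agree. Put $\gamma(t)=\beta\mu([0,t])$ and let $u$ solve
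\begin{equation}\label{eq:PDE}
\partial_tu+\tfrac12\,\dot q\cdot\left(\nabla^2u+\gamma\,\nabla u\nabla u^{\mathsf T}\right)=0\ ,\qquad u(1,x)=T\ln\sum_{a=1}^pe^{\beta x_a}\ .
\end{equation}
The Parisi functional is
\begin{equation}
\mathcal P_d(\lambda,q,\mu)=u(0,\lambda)-\lambda\cdot d-\frac12\int_0^1\gamma\,q\cdot\dot q\,dt\ .
\end{equation}
Panchenko's theorem\cite{Pan18} (see also Theorem 1.1 of Ref.~\onlinecite{BS24}) gives $F$ and the free-energy density $f$ as
\begin{equation}\label{eq:Parisi}
F(d)=\inf\mathcal P_d\ ,\qquad -f=\max_d\,[F(d)+U(d)]\ ,\qquad U(d)=\tfrac12J_0|d|^2+h\cdot d\ .
\end{equation}
We shall also use Guerra's bound\cite{Guerra03,Pan18} with a trial state that belongs to other proportions $d'$:
\begin{equation}\label{eq:Guerra}
F(d)\le\mathcal P_{d'}(\lambda,q,\mu)+\lambda\cdot(d'-d)+\tfrac\beta4|d-d'|^2\ .
\end{equation}
The last term is the self-overlap term of the interpolation, and the two-replica term is minus a square. The bound holds for every nondecreasing path, so the additional restrictions on paths made in the cited papers do not affect the infimum.

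Since $u(t,x+s\mathbf 1)=u(t,x)+s$, we normalize $\max_a\lambda_a=0$. Then $u(0,\lambda)\ge0$, and if all $d_a>0$ a minimizer exists by compactness. Its measure $\mu$ is called a Parisi measure. The functional depends on $q$ only through its values on $\supp\mu$, see Eq.~\eqref{eq:variation}. We therefore always take $q$ affine on each interval complementary to $\supp\mu$.

We recall some standard facts about Eq.~\eqref{eq:PDE}.\cite{Pan18,ChenPDE} For step functions $\gamma$ it is solved by the Cole--Hopf transformation. The general solution and its spatial derivatives are limits of such solutions. For step functions the Ruelle cascades give $u(t,x)=T\,\E\ln\sum_ae^{\beta(x_a+\xi_a)}$ with a random vector $\xi$ that does not depend on $x$. Hence $M=\nabla u$ is a probability vector with positive entries, $A=\nabla^2u\ge0$, $A\mathbf 1=0$, and
\begin{equation}\label{eq:crude}
|\nabla^ju|\le C_j\beta^{j-1}\ ,\qquad j\ge1\ .
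\end{equation}
The local field is the diffusion
\begin{equation}
dX_t=\gamma\dot q\,M(t,X_t)\,dt+\dot q^{1/2}d\omega_t\ ,\qquad X_0=\lambda\ ,
\end{equation}
where $\omega$ is a Brownian motion. Inside expectations, derivatives of $u$ are evaluated at $(t,X_t)$. We define
\begin{equation}
\Gamma(t)=\E\,MM^{\mathsf T}\ ,\qquad \mathcal R_tV=\E\,AVA\ .
\end{equation}
The replicon operator $\mathcal R_t$ is self-adjoint on the space of symmetric matrices with $V\mathbf 1=0$. The solution is \emph{marginally stable} at $t$ if the largest eigenvalue of $\mathcal R_t$ equals one.

\subsection{Low-temperature equilibrium}

Let $t_*=\max\supp\mu$ denote the Edwards--Anderson overlap.

\begin{theorem}\label{th:main}
Let $p\ge2$ and $\eta>0$. There are constants $c,C>0$, depending only on $p$ and $\eta$, and for every $R>C$ a temperature $T_0(p,\eta,R)>0$, such that the following holds for $T<T_0$, for every $d$ with $\min_ad_a\ge\eta$, and for every minimizer of $\mathcal P_d$.
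\begin{itemize}
\item[(a)] $cT^2\le1-t_*\le CT^2$, and $\mu([0,t])\le CT(1-t)^{-1/2}$ for all $t<1$.
\item[(b)] On $(1-RT^2,t_*)$ the measure $\mu$ has a strictly positive $C^\infty$ density. On this interval $q$ is $C^\infty$, $\dot q$ is positive definite on $\mathbf 1^\perp$, and the solution is marginally stable.
\item[(c)] Uniformly in $d$ and in the minimizer, $\frac12-o(1)\le\mu([0,t_*))\le2-\sqrt2+o(1)$ as $T\to0$.
\end{itemize}
\end{theorem}

The weight below the interval in (b) is at most $C/\sqrt R$. Up to a vanishing weight, $\mu$ therefore consists of an atom at $t_*$ and an adjacent continuous part, and the latter has weight at least $\frac12-o(1)$.

In the balanced model, $d_a=1/p$, there is a minimizer whose path is invariant under permutations of the states (Theorem 1.3 of Ref.~\onlinecite{BS24}). We call such a minimizer symmetric. This is the solution studied in Refs.~\onlinecite{GKS85,JKK15}.

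\begin{theorem}\label{th:sym}
For $p\ge2$ there are $\varepsilon,T_0,c,C>0$ such that, for $T<T_0$ and every symmetric minimizer of the balanced model, statement (b) holds on the whole interval $(1-\varepsilon,t_*)$, and there
\begin{equation}\label{eq:density}
cT(1-t)^{-3/2}\le\frac{d\mu}{dt}\le CT(1-t)^{-3/2}\ .
\end{equation}
Consequently every limit of $\gamma$ as $T\to0$ is absolutely continuous locally on $(1-\varepsilon,1)$, with derivative of order $(1-t)^{-3/2}$.
\end{theorem}

For the unconstrained model, let $f_K$ be the $K$-step RSB free energy. It is obtained from Eq.~\eqref{eq:Parisi} by allowing only measures with at most $K+1$ atoms.

\begin{theorem}\label{th:free}
For all $p\ge2$, $J_0$ and $h$ there is $\eta>0$ such that, for all $T\le1$, every maximizer $d$ in Eq.~\eqref{eq:Parisi} has $\min_ad_a\ge\eta$. Hence there is $T_0(p,J_0,h)>0$ below which every Parisi measure at every maximizer has a nonzero absolutely continuous part, and $f_K<f$ for every finite $K$.
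\end{theorem}

In what follows $c$ and $C$ denote positive constants that depend only on $p$ and $\eta$, unless stated otherwise.

\section{Stationarity and entropy}

In this section all $d_a>0$ and $(\lambda,q,\mu)$ is a minimizer. It\^o's formula gives
\begin{equation}\label{eq:Ito}
dM=A\dot q^{1/2}d\omega\ ,\qquad dA=-\gamma A\dot qA\,dt+\nabla^3u\,\dot q^{1/2}d\omega\ ,\qquad \dot\Gamma=\mathcal R_t\dot q\ .
\end{equation}
The following stationarity conditions are of a known type.\cite{AC15,JT17,ChenPotts}

\begin{lemma}\label{le:stat}
We have $\E M=d$. At every point of $\supp\mu$ we have $\Gamma=q$, and the function $\psi(t)=\int_t^1\dot q\cdot(\Gamma-q)\,ds$ attains its minimum over $[0,1]$ there.
\end{lemma}

\begin{proof}
Linearizing Eq.~\eqref{eq:PDE} in $q$ and $\gamma$ gives $\delta u(0,\lambda)=\frac12\int[\delta\dot q\cdot(\E A+\gamma\Gamma)+\delta\gamma\,\dot q\cdot\Gamma]\,dt$. By Eq.~\eqref{eq:Ito}, $d(\E A+\gamma\Gamma)=\Gamma\,d\gamma$. Thus at any trial state, for $\delta q$ vanishing at the end points,
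\begin{equation}\label{eq:variation}
\delta\mathcal P_d=(\E M-d)\cdot\delta\lambda+\frac\beta2\int\psi\,d(\delta\mu)-\frac\beta2\int\delta q\cdot(\Gamma-q)\,d\mu\ .
\end{equation}
The first two terms give the claims about $\E M$ and $\psi$. The functional is invariant under reparametrization of time, so any Lipschitz nondecreasing path from $0$ to $D$ is admissible. Extend $q$ by constants to $[-1,2]$. Extend $\Gamma$ to the same interval by straight segments from $0$ to $\Gamma(0)$ and from $\Gamma(1)$ to $D$. This path is nondecreasing, because $\dot\Gamma\ge0$ and $D-\Gamma(1)=\E(\diag M-MM^{\mathsf T})\ge0$. We may therefore take $\delta q=\Gamma-q$, which yields $\int|\Gamma-q|^2d\mu\le0$.
\end{proof}

In particular,
\begin{equation}\label{eq:onsupp}
1-t=\E(1-|M|^2)\quad\text{and}\quad q(t)\mathbf 1=d\qquad\text{for }t\in\supp\mu\ .
\end{equation}
Hence $t_*<1$, and $\dot q\mathbf 1=0$ to the right of $\min\supp\mu$.

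Write $\Ent(M)=-\sum_aM_a\ln M_a$. At $t=t_*$ the next inequality expresses that the entropy of the solution is nonnegative. We need it at all levels.

\begin{lemma}\label{le:ent}
For $t\in\supp\mu$ we have $\gamma(t)^2|D-q(t)|^2\le4\,\E\Ent(M(t,X_t))$. Moreover, with $C$ depending only on $p$,
\begin{equation}\label{eq:first}
\gamma(t)\le C(1-t)^{-3/4}\quad\text{for all }t<1\ ,\qquad -\lambda\cdot d\le C\ .
\end{equation}
\end{lemma}

\begin{proof}
Let $\Sigma=\diag M-MM^{\mathsf T}$. At time one $A=\beta\Sigma$. Equation~\eqref{eq:Ito} and the monotonicity of $\gamma$ give
\[
A(t,x)=\E\Big[\beta\Sigma(1,X_1)+\int_t^1\gamma A\dot qA\,ds\ \Big|\ X_t=x\Big]\ge\gamma(t)\Sigma(t,x)\ .
\]
For a vector $\xi$, the entries of $A\xi$ sum to zero. The Cauchy--Schwarz inequality thus gives $(\xi\cdot A\xi)^2\le(\xi\cdot\Sigma\xi)\sum_a(A\xi)_a^2/M_a$, and so $A\diag(1/M)A\ge\gamma^2\Sigma$. By It\^o's formula,
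\[
\E\Ent(M(t,X_t))\ge\frac12\,\E\int_t^1\dot q\cdot A\diag(1/M)A\,ds\ge\frac{\gamma(t)^2}2\int_t^1\dot q\cdot(D-\Gamma)\,ds\ .
\]
The last integral equals $\frac12|D-q(t)|^2-\psi(t)$, and $\psi(t)\le\psi(1)=0$ on the support. This proves the first claim.

We have $|D-q(t)|^2\ge(1-t)^2/p$ and $\Ent(M)\le C(1-|M|^2)^{1/2}$. With Eq.~\eqref{eq:onsupp} this bounds $\gamma$ on the support. The bound extends to all $t$ because $\gamma$ is constant on gaps. Finally $\int\gamma\le C$ gives $F(d)\ge-\lambda\cdot d-C$, while the usual bound on the maximum of $p^N$ Gaussian variables gives $F(d)\le T\ln p+\sqrt{\ln p}$.
\end{proof}

From now until Sec.~\ref{sec:free} we assume $\min_ad_a\ge\eta$ and put $t_0=1-\eta/2$. Then $|\lambda|\le C$, $\gamma(t_0)\le C$, and all eigenvalues of $q(t_0)$ are at least $\eta/2$.

\section{The two-state problem}\label{sec:two}

\subsection{Shape of the solution}

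Let $0\le\alpha(t)\le1$ be measurable, and let primes denote derivatives in $y\in\mathbb R$. On $[t_0,1]$ we consider
\begin{subequations}
\begin{align}
\partial_t\phi+\tfrac\alpha2(\phi''+\gamma\phi'^2)&=0\ ,&\phi(1,y)&=T\ln(2\cosh\beta y)\ ,\\
\partial_tr&=\tfrac\alpha2r''-\alpha\gamma(\phi'r)'\ ,&r(t_0,y)&=1\ .\label{eq:FP}
\end{align}
\end{subequations}
Thus $r$ is the density of an Ising local field with a \emph{flat} initial distribution. Both functions are even in $y$, and $0<r\le1$. Define
\begin{equation}
B=\phi',\quad\chi=\phi'',\quad z=-\frac{\chi'}{2\chi}\ ,\quad H=z'-\gamma\chi,\quad I=zH-H',\quad W=\gamma B-\frac{r'}r\ .
\end{equation}
The first four inequalities below are Lopatto's,\cite{Lop26} adapted to the flat start. We include the short proof. The fifth is special to the flat start.

\begin{lemma}\label{le:shape}
For $y\ge0$ we have $H\ge0$, $I\ge0$, $W'\ge0$, $W''\le0$ and $r'\ge0$.
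\end{lemma}

\begin{proof}
By approximation and a change of time we may assume that $\gamma$ is a step function and $\alpha=1$. The cascade representation makes $\phi$ an average of shifts of its terminal value, up to a constant. Hence $|\phi^{(j)}|\le C_j\beta^{j-2}\chi$ for $j\ge2$, so $z$ and its derivatives are bounded. The function $\rho=re^{-\gamma\phi}$ solves the heat equation between jumps of $\gamma$, and it is multiplied by $e^{-\Delta\phi}$ at a jump of size $\Delta$. Hence $W=-\rho'/\rho$ and its derivatives are bounded too. This justifies the maximum principles below.

Between jumps let $L=\partial_t+\frac12\partial_y^2+\gamma B\partial_y$. From $LB=0$ and $L(g')=(Lg)'-\gamma\chi g'$ we obtain successively $L\chi=-\gamma\chi^2$, $Lz=2zH$, and
\[
LH=2zH'+(\gamma\chi+2H)H\ ,\qquad LI=2zI'+(\gamma\chi+5H)I-3zH^2\ .
\]
At $t=1$ with $\gamma=\beta$ we have $H=I=0$. Crossing a jump backward in time adds $\Delta\chi$ to $H$ and $3\Delta z\chi$ to $I$. The maximum principle first gives $H\ge0$, and so $z\ge0$ for $y\ge0$. Applied on the half-line to the odd function $I$, it then gives $I\ge0$.

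Forward in time, $W$ starts at $\gamma(t_0)B$, gains $\Delta B$ at a jump, and otherwise obeys $\partial_tW=\frac12W''-WW'$. We have $B'>0$ and $B''=-2z\chi\le0$ for $y\ge0$. The equations
\[
(\partial_t-\tfrac12\partial_y^2+W\partial_y+W')W'=0\ ,\qquad(\partial_t-\tfrac12\partial_y^2+W\partial_y+3W')W''=0
\]
preserve these signs. Lastly, $r'$ is odd, vanishes at $t_0$, and satisfies $(\partial_t-\frac12\partial_y^2+\gamma B\partial_y+2\gamma\chi)r'=2\gamma z\chi r\ge0$ for $y\ge0$.
\end{proof}

Write $\chi^0=\chi(t,0)$ and $r^0=r(t,0)$, and let $y\ge0$. The lemma gives $z\ge\gamma B$ and $0\le r'/r\le\gamma B$. As a function of $B\in[0,1]$, $\chi$ has derivative $-2z$, is concave, and vanishes at $B=1$. Therefore $\chi\ge\gamma(1-B^2)$ and
\begin{equation}\label{eq:shape}
\chi^0(1-B)\le\chi\le\chi^0\ ,\qquad r^0\le r\le r^0\min\{e^{\gamma y},(1-B^2)^{-1/2}\}\ .
\end{equation}
Let $\av{\cdot}$ denote the average over $y\ge0$ with weight $w=r\chi^2$. Using $dy=dB/\chi$ and $\int_0^1\chi z^2dB=\frac19\int_0^1(\partial_B\chi^{3/2})^2dB\ge(\chi^0)^3/9$, we find
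\begin{equation}\label{eq:moments}
\int_{\mathbb R}r\chi^2dy\le\pi r^0\chi^0\ ,\qquad\av\chi\ge c\chi^0\ ,\qquad\av{z^2}\ge c(\chi^0)^2\ .
\end{equation}
The function $\phi-y-\frac12\int_t^1\alpha\gamma$ solves a linear backward equation with the nonnegative drift $\alpha\gamma(1+B)/2$. Its terminal value is positive, decreasing, and at most $T\ln2+2\max(-y,0)$. Since $B\le\chi^0y$, it follows that
\begin{equation}\label{eq:width}
\frac1{2\chi^0}\le\int_0^\infty(1-B)\,dy\le\phi(t,0)-\frac12\int_t^1\alpha\gamma\le T\ln2+\sqrt{1-t}\ .
\end{equation}

\subsection{Convexity of the stability function}

When $\gamma$ is constant and $\alpha=1$, the second time derivative of $\int r\chi^2dy$ is $\int rQ\,dy$, where
\begin{equation}
Q=\chi''^2-12\gamma\chi\chi'^2+6\gamma^2\chi^4\ .
\end{equation}
For the SK model, Lopatto\cite{Lop26} used a covariance identity to show that this second derivative is positive wherever the first one vanishes. We start from a similar identity and use $r'\ge0$ to obtain an unconditional bound.

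\begin{lemma}\label{le:convex}
At every time $\av{Q/\chi^2}\ge\av{z^2}^2/19$. Consequently $\int rQ\,dy\ge c(\chi^0)^4\int r\chi^2dy$.
\end{lemma}

\begin{proof}
In this proof put $\kappa=\gamma\chi$ and $N=z-r'/r=z-\gamma B+W$. On the half-line,
\[
\kappa'=-2z\kappa,\qquad z'=\kappa+H,\qquad H'=zH-I,\qquad N'=H+W',\qquad0\le N\le z\ .
\]
Since $-w'/w=3z+N$, the operator $\mathcal Dg=g'-(3z+N)g$ satisfies $\av{\mathcal Dg}=0$ for odd $g$ with $g,g'$ bounded. Define
\[
\Phi=4z^2-2\kappa\ ,\qquad\Psi=\Phi+\tfrac12\mathcal D(3z-N)=\tfrac12(N^2-W'-z^2-\kappa)+H\ ,
\]
and let $\bar\Phi=\av\Phi=\av\Psi$ and $\bar H=\av H$. Lemma~\ref{le:shape} gives $\Psi'=NN'-\frac12W''-I\ge-I$. Using $\Phi'=12z\kappa+8zH$, direct expansion shows that
\begin{align}
Q/\chi^2&=(4z^2-2\kappa-2H)^2-48z^2\kappa+6\kappa^2=\Phi^2+\tfrac12\Phi''-3z\Phi'+\Phi H+4zI\nonumber\\
&=\Phi\Psi+\Phi H+4zI-\tfrac12\mathcal D[(3z-N)\Phi-\Phi']\ .\label{eq:Qid}
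\end{align}

For a function $g$ put $\tau_g(y)=w(y)^{-1}\int_y^\infty(g-\av g)w$. Then $\av{g\tilde g}=\av g\av{\tilde g}+\av{\tau_g\tilde g'}$, and $\tau_g\ge0$ if $g$ is nondecreasing. Write $\tau=\tau_\Phi$. Both $z^2$ and $-\kappa$ are nondecreasing. So is
\begin{equation}\label{eq:mono}
-2\mathcal Dz-\Phi=2(z^2+Nz-H)\ ,
\end{equation}
because $(z^2-H)'=2z\kappa+zH+I$. As $\tau_{-\mathcal Dz}=z$, we conclude that $0\le4\tau_{z^2}\le\tau\le2z$. Now $\av{\Phi\Psi}\ge\bar\Phi^2-\av{\tau I}$ and $\av{\Phi H}=\bar\Phi\bar H+\av{\tau(zH-I)}$. Equation~\eqref{eq:Qid} therefore gives
\begin{equation}\label{eq:QP}
\av{Q/\chi^2}\ge\bar\Phi^2+\bar\Phi\bar H+P\ ,\qquad P=\av{\tau zH}+\av{(4z-2\tau)I}\ ,
\end{equation}
and both terms of $P$ are nonnegative.

It remains to bound $P$ from below, and here we use $N\le z$. Averaging Eq.~\eqref{eq:mono} gives $\av{z^2+Nz}=\bar H-\bar\Phi/2$. From $\av{\mathcal DN}=0$ we get $\bar H\le\av{N'}=\av{N^2+3Nz}\le4\av{Nz}$. Hence $\av{z^2}\le\frac34\bar H-\frac12\bar\Phi$, and
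\[
\av{NzH}\le\av{z^2H}=\av{z^2}\bar H+\av{\tau_{z^2}H'}\le\tfrac34\bar H^2-\tfrac12\bar\Phi\bar H+\tfrac14\av{\tau zH}\ .
\]
The identity $\av{\mathcal D(zH)}=0$ reads $\av{H^2}=\frac12\av{\Phi H}+\av{zI}+\av{NzH}$. Thus
\[
\bar H^2\le\av{H^2}\le\tfrac34\bar H^2+\tfrac34\av{\tau zH}+\av{(z-\tfrac12\tau)I}\le\tfrac34\bar H^2+\tfrac34P\ ,
\]
that is, $P\ge\bar H^2/3$. Finally,
\[
\bar\Phi^2+\bar\Phi\bar H+\tfrac13\bar H^2=\tfrac1{19}(\bar H-\tfrac12\bar\Phi)^2+\tfrac1{228}(15\bar\Phi+8\bar H)^2\ge\tfrac1{19}\av{z^2}^2\ .
\]
The second claim follows from Eq.~\eqref{eq:moments}.
\end{proof}

\section{Reduction to pairs of states}

\subsection{Distribution of the local field}

For a set $S$ of states, let $u^S$ solve Eq.~\eqref{eq:PDE} with the terminal sum restricted to $S$. For $S\subset S'$ let $\delta(x)=\max_{a\in S}x_a-\max_{a\in S'\setminus S}x_a$, with $\delta=\infty$ if $S=S'$. We claim that
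\begin{equation}\label{eq:k}
0\le u^{S'}(t,x)-u^S(t,x)\le Cl\,e^{-\delta(x)/l}\qquad\text{if}\quad l\ge T\quad\text{and}\quad l\ge c\Big(\sqrt{1-t}+\int_t^1\gamma\Big)\ .
\end{equation}
Indeed, the difference solves a linear backward equation with covariance $\dot q$ and a drift of size at most $\gamma$. Its terminal value is at most $T\ln(1+pe^{-\delta/T})\le l\ln(1+pe^{-\delta/l})\le pl\,e^{-\delta/l}$. The corresponding diffusion moves by at most $\int_t^1\gamma$ plus a Gaussian vector of mean square $1-t$, and $\delta$ is $2$-Lipschitz.

Fix a pair $a,b$. Write $k=u-u^{\{a,b\}}$, and $\delta_{ab}$ for the corresponding $\delta$. By Eq.~\eqref{eq:first} we may use $l(s)=T+(1-s)^{1/4}$ in Eq.~\eqref{eq:k}, and $1+\gamma\le Cl^{-3}$. Since $e^{-\delta_0/l}\le C(\delta_0)l^6$ and $\int(1+\gamma)^{-2}d\gamma\le1$, every path with $\delta_{ab}\ge\delta_0>0$ on $[s,t]$ satisfies
\begin{equation}\label{eq:tail}
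\int_{(s,t]}k(s',X_{s'})\,d\gamma(s')\le C(\delta_0)\left[T+(1-s)^{1/4}\right].
\end{equation}

Let $\mathbf e_a$ be the basis vectors, $v=(\mathbf e_a-\mathbf e_b)/2$ and $\bar v=(\mathbf e_a+\mathbf e_b)/2$. Substitution shows that
\begin{equation}
u^{\{a,b\}}(t,x)=\bar v\cdot x+\phi(t,y)+\frac12\int_t^1\gamma\,\bar v\cdot\dot q\bar v\ ,\qquad y=v\cdot x+\int_t^1\gamma\,v\cdot\dot q\bar v\ ,
\end{equation}
where $\phi$ is the function of Sec.~\ref{sec:two} with $\alpha=v\cdot\dot qv$. We add the label $ab$ to these objects when needed, and put $M^{ab}=\nabla u^{\{a,b\}}=\bar v+Bv$.

Let $\PP^{ab}$ be the $\sigma$-finite law of the diffusion with covariance $\dot q$ and drift $\gamma\dot qM^{ab}$, started at $t_0$ from Lebesgue measure. Its density at time $t$ is $r(t,y)$. By the usual time reversal, given $X_t=x$, the past run backward is a diffusion with covariance $\dot q$ and drift
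\begin{equation}\label{eq:reverse}
\dot q\,(\nabla\ln r-\gamma M^{ab})=-\dot q\,(\gamma\bar v+Wv)\ .
\end{equation}
The drift has size at most $\gamma$ in both directions of time, and $\int\gamma\le C$. So $\sup_{t_0\le s\le1}|X_s-x|$ has a uniform Gaussian tail under $\PP^{ab}(\,\cdot\,|X_t=x)$.

Let $n(t,x)$ be the density of the Potts local field. By Girsanov's theorem and Eq.~\eqref{eq:PDE}, its path law has density $\exp\int\gamma\,du(s,X_s)$ relative to the driftless process. On $[0,t_0]$ the exponent is $\gamma(t_0)u(t_0,X_{t_0})-\int_{[0,t_0]}u\,d\gamma$. Given $X_{t_0}=x$, the driftless path is $\lambda+q(s)q(t_0)^{-1}(x-\lambda)$ plus a bridge independent of $x$. Thus $n_0=n(t_0,\cdot)$ is a nondegenerate Gaussian density times the exponential of a $C$-Lipschitz function. Since it is normalized,
\begin{equation}
ce^{-C|x|^2}\le n_0(x)\le Ce^{-c|x|^2}\ ,\qquad|\nabla n_0|\le C\ .
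\end{equation}
On $[t_0,t]$ the Potts law has density $n_0(X_{t_0})\exp\int\gamma\,dk(s,X_s)$ relative to $\PP^{ab}$. Integration by parts gives
\begin{equation}\label{eq:n}
n(t,x)=r(t,y)\,e^{\gamma(t)k(t,x)}\,\Theta(t,x)\ ,\qquad\Theta(t,x)=\E^{ab}\big[n_0(X_{t_0})e^{-\mathcal K_t}\,\big|\,X_t=x\big]\le Ce^{-c|x|^2}\ ,
\end{equation}
where $\mathcal K_t=\gamma(t_0)k(t_0,X_{t_0})+\int_{(t_0,t]}k\,d\gamma\ge0$. In particular $n>0$ for $t\ge t_0$.

Finally, draw a state $\sigma$ at time one, from $M$ under the Potts law and from $M^{ab}$ under $\PP^{ab}$. At that time $M_ae^{\beta k}=M_a^{ab}$. Since $M$ and $M^{ab}$ are martingales under the respective laws,
\begin{equation}\label{eq:nM}
n(t,x)M_a(t,x)=r(t,y)\,\E^{ab}\big[n_0(X_{t_0})e^{-\mathcal K_1}1_{\{\sigma=a\}}\,\big|\,X_t=x\big]\le Ce^{-c|x|^2}r(t,y)M_a^{ab}(t,x)\ .
\end{equation}

\subsection{Low-temperature scale}

\begin{lemma}\label{le:scale}
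For $t\ge t_0$,
\begin{equation}\label{eq:compare}
c\sum_{a<b}\frac{r^0_{ab}}{\chi^0_{ab}}\le\E(1-|M|^2)\le\E\Ent(M)\le C\sum_{a<b}\frac{r^0_{ab}}{\chi^0_{ab}}\ .
\end{equation}
Consequently $\gamma(t)\le C(1-t)^{-1/2}$ for all $t<1$, and $1-t_*\le CT^2$.
\end{lemma}

\begin{proof}
The middle inequality holds pointwise. For the upper bound, note that $\sum_a\prod_{b\ne a}M_a^{ab}\le1$, since at most one player in a tournament wins all games. Gibbs' inequality gives $\Ent(M)\le-\sum_a\sum_{b\ne a}M_a\ln M_a^{ab}$. By Eq.~\eqref{eq:nM}, $\E\Ent(M)\le C\sum_{a<b}\int r\Ent(M^{ab})\,dy$. By Eq.~\eqref{eq:shape}, each of these integrals is at most
\[
\frac{2r^0}{\chi^0}\int_0^1\Ent\Big(\frac{1+B}2,\frac{1-B}2\Big)\frac{dB}{(1-B)^{3/2}}\le\frac{Cr^0}{\chi^0}\ .
\]

For the lower bound consider the points $x$ with $|y|\le1/(2\chi^0)$, $|\bar v\cdot x|\le1$, and all coordinates other than $x_a,x_b$ in $[-C_1-1,-C_1]$. This set has volume at least $c/\chi^0$. On it $M_a^{ab},M_b^{ab}\ge1/4$, and $|x_a|,|x_b|\le C$ by Eq.~\eqref{eq:width}. Given $X_t=x$, the whole path stays within a fixed distance of $x$ with $\PP^{ab}$-probability at least $7/8$. For a large constant $C_1$ such paths have $\delta_{ab}\ge1$. They then have $n_0(X_{t_0})\ge c$, and $\mathcal K_1\le C$ by Eqs.~\eqref{eq:k} and~\eqref{eq:tail}. So Eq.~\eqref{eq:nM} gives $nM_a,nM_b\ge cr^0$ on this set. It remains to use $1-|M|^2\ge\min(M_a,M_b)$.

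At support points $t\ge t_0$, Lemma~\ref{le:ent} and Eqs.~\eqref{eq:onsupp} and~\eqref{eq:compare} give $\gamma^2(1-t)^2\le C(1-t)$. The remaining times are covered by Eq.~\eqref{eq:first} and the constancy of $\gamma$ on gaps. At $t_*$ we have $\gamma=\beta$.
\end{proof}

We can now fix a constant $0<c_1\le1$ so that
\begin{equation}
\ell(t)=\max\{T,c_1\sqrt{1-t}\}\qquad\text{satisfies}\qquad\gamma\ell\le1\ .
\end{equation}
We also have $\int_t^1\gamma\le C\ell$. Hence Eq.~\eqref{eq:k} holds with $l=\ell$, and $|y-v\cdot x|\le C\ell$. Moreover $\chi^0\ge c/\ell$ by Eq.~\eqref{eq:width}.

\subsection{Asymptotic decomposition}

We call a time $t\ge t_0$ \emph{$\Lambda$-regular} if
\begin{subequations}
\begin{align}
|\nabla^ju(t,\cdot)|&\le\Lambda\ell^{1-j}\quad\text{for }2\le j\le8\ ,\label{eq:R1}\\
r^0_{ab}&\le\Lambda\ell\quad\text{for all pairs}\ .\label{eq:R2}
\end{align}
\end{subequations}
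In this subsection constants may depend on $\Lambda$. The symbol $o(\cdot)$ refers to $\ell\to0$, uniformly over all minimizers and $\Lambda$-regular times.

\begin{lemma}\label{le:faces}
There are numbers $0\le\theta_{ab}(t)\le C$ with the following property. Let $\Pi(u)$ be a polynomial in the entries of $\ell^{j-1}\nabla^ju$, $2\le j\le4$, with bounded degree and coefficients and with no constant or linear terms. At $\Lambda$-regular times,
\begin{equation}\label{eq:faces}
\E\,\Pi(u)=\sum_{a<b}\theta_{ab}\int r_{ab}\,\Pi(u^{\{a,b\}})\,dy+o(\ell^2)\ ,
\end{equation}
and each integral is $O(\ell^2)$.
\end{lemma}

\begin{proof}
By Eqs.~\eqref{eq:crude} and~\eqref{eq:k}, $u$ and its derivatives converge to those of $u^S$ when the coordinates outside $S$ tend to $-\infty$. Hence $u^S$ also satisfies Eq.~\eqref{eq:R1}. The interpolation inequality between derivatives of orders $0$ and $8$ on a ball of radius $\ell$ turns Eq.~\eqref{eq:k} into
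\begin{equation}\label{eq:interp}
\ell^{j-1}|\nabla^j(u^{S'}-u^S)(t,x)|\le Ce^{-\delta(x)/(2\ell)}\qquad\text{for }2\le j\le4,\ \delta(x)\ge0\ .
\end{equation}

Divide $\mathbb R^p$ into the regions $\Omega_{ab}$ where $x_a,x_b$ are the two largest coordinates. Apply Eq.~\eqref{eq:interp} with $S$ consisting of the leading state alone, for which $u^S$ is affine. It gives $|\Pi(u)|\le Ce^{-2|y|/\ell}$ on $\Omega_{ab}$, and the same bound for $\Pi(u^{\{a,b\}})$ everywhere. Also $r\le\Lambda\ell e^{|y|/\ell}$ by Eq.~\eqref{eq:shape}, which proves the $O(\ell^2)$ bound. On $\Omega_{ab}$ we have $\gamma k\le C$, so Eq.~\eqref{eq:n} yields
\begin{equation}\label{eq:dom}
n\,|\Pi(u)|\le C\ell\,e^{-c|x|^2}e^{-|y|/\ell}\ .
\end{equation}

Write $x=x^\circ+2yv$ with $x^\circ$ in the hyperplane $y=0$, and define
\[
\theta_{ab}=\sqrt2\int_{\delta_{ab}(x^\circ)\ge0}\Theta(t,x^\circ)\,dx^\circ\ .
\]
Fix a large $L$. For small $\ell$ the set $\mathcal G=\{|y|\le L\ell,\ |x^\circ|\le L,\ \delta_{ab}(x^\circ)\ge1/L\}$ lies in $\Omega_{ab}$. By Eq.~\eqref{eq:dom}, the rest of $\Omega_{ab}$ contributes at most $[C/L+o(1)]\ell^2$ to the left side of Eq.~\eqref{eq:faces}. This includes the places where three states compete. Restricting the $ab$ term on the right side to $\mathcal G$ costs no more. On $\mathcal G$ we have $\gamma k=o(1)$ and $\Pi(u)-\Pi(u^{\{a,b\}})=o(1)$, by Eqs.~\eqref{eq:k} and~\eqref{eq:interp}. It therefore suffices to prove that $\Theta(t,x)-\Theta(t,x^\circ)=o(1)$ on $\mathcal G$ for each fixed $L$.

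Run the reversed diffusions~\eqref{eq:reverse} from $x$ and $x^\circ$ with the same noise, and let $\Delta W$ be the difference of their values of $W$. Since $W'\ge0$, the distance between their $y$-coordinates decreases at the rate $\alpha|\Delta W|$. Hence $\int\alpha|\Delta W|\le|y|$. As $|\dot qv|^2\le\alpha$ and $|\Delta W|\le2\gamma$, the two paths stay within
\[
\sqrt2\,|y|+\Big(\int\alpha|\Delta W|\Big)^{1/2}\Big(\int2\gamma\Big)^{1/2}=O(\sqrt{L\ell})
\]
of each other. Fix $s\in(t_0,1)$; for small $\ell$ we have $s<t$. The functional $n_0(X_{t_0})e^{-\mathcal K_s}$ is Lipschitz in the path with constant $C(1-s)^{-1/2}$, so its two values differ by $o(1)$. With probability at least $1-CL^2(1-s)$, both paths keep $\delta_{ab}\ge1/(2L)$ on $[s,t]$. In that case $\mathcal K_t-\mathcal K_s\le C(L)[T+(1-s)^{1/4}]$ for both, by Eq.~\eqref{eq:tail}. Let $\ell\to0$ and then $s\to1$.
\end{proof}

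We apply this to the stability function $g_V(t)=V\cdot\mathcal R_tV=\E\tr(AV)^2$, where $V\ge0$ and $\tr V=1$. By Eq.~\eqref{eq:Ito}, for fixed $V_1,V_2$,
\begin{equation}\label{eq:cubic}
\frac d{dt}\,V_1\cdot\mathcal R_tV_2=\mathcal C(V_1,V_2,\dot q)\ ,\qquad\mathcal C(V_1,V_2,V_3)=\E\big[\nabla^3u\cdot(V_1\otimes V_2\otimes V_3)\nabla^3u-2\gamma\tr(AV_1AV_2AV_3)\big]\ .
\end{equation}
The form $\mathcal C$ is symmetric in its three arguments. At a time when $\dot q=V$, the time derivative of $\mathcal C(V,V,V)$ with $V$ and $\gamma$ held fixed is, again by It\^o's formula,
\begin{equation}
\mathcal Q_V=\E\big[u_{ijkl}u_{ijkl}-12\gamma\,u_{ij}u_{ikl}u_{jkl}+6\gamma^2u_{ij}u_{jk}u_{kl}u_{li}\big]\ .
\end{equation}
Here subscripts denote the components of $V^{1/2}\nabla$, and repeated indices are summed. Put $\alpha_{ab}=v\cdot Vv$ and $G_{ab}=\theta_{ab}\int r\chi^2dy\le C$. Lemma~\ref{le:faces} gives
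\begin{subequations}\label{eq:sums}
\begin{align}
g_V&=\sum_{a<b}\alpha_{ab}^2G_{ab}+o(1)\ ,&\E\tr(AV)^3&=\sum_{a<b}\alpha_{ab}^3G_{ab}\av\chi+o(\ell^{-1})\ ,\\
\E\,u_{ijk}u_{ijk}&=4\sum_{a<b}\alpha_{ab}^3G_{ab}\av{z^2}+o(\ell^{-2})\ ,&\mathcal Q_V&=\sum_{a<b}\alpha_{ab}^4G_{ab}\av{Q/\chi^2}+o(\ell^{-4})\ .
\end{align}
\end{subequations}

\begin{lemma}\label{le:positive}
Let $t$ be $\Lambda$-regular with $\ell(t)$ sufficiently small, and suppose that $g_V(t)\ge|V|^2$. Then
\[
c\ell^{-4}\le\mathcal Q_V\le C\ell^{-4}\ ,\qquad c\ell^{-1}\le\E\tr(AV)^3\le C\ell^{-1}\ .
\]
\end{lemma}

\begin{proof}
Since $|V|^2\ge1/p$, we have $\sum\alpha_{ab}^2G_{ab}\ge1/(2p)$. As $G_{ab}\le C$, H\"older's inequality gives $\sum\alpha_{ab}^jG_{ab}\ge c$ for $j=3,4$. The lower bounds follow from Eq.~\eqref{eq:sums}, Lemma~\ref{le:convex}, Eq.~\eqref{eq:moments} and $\chi^0\ge c/\ell$. The upper bounds are contained in Lemma~\ref{le:faces}.
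\end{proof}

\section{Equilibrium states of the Potts glass: Low-temperature solution}

We prove Theorems~\ref{th:main} and~\ref{th:sym} together. Let $\mathcal J=[1-RT^2,t_*]$ in the first case and $\mathcal J=[1-\varepsilon,t_*]$ in the second. By Lemma~\ref{le:scale} this interval has positive length when $R>C$, or when $T$ is small compared with $\sqrt\varepsilon$, respectively. We can make $\ell$ arbitrarily small on $\mathcal J$ by decreasing $T_0$ and $\varepsilon$.

\subsection{Absence of gaps}

We first check regularity. If $1-t\le RT^2$, then Eq.~\eqref{eq:R1} follows from Eq.~\eqref{eq:crude}, with $\Lambda$ depending on $R$.

For a symmetric minimizer, Eq.~\eqref{eq:R1} holds for all $t\ge t_0$ with $\Lambda$ depending only on $p$. Indeed, $\dot q$ then acts on $\mathbf 1^\perp$ as a multiple of the identity. The multiple is $1/(p-1)$ to the right of $\min\supp\mu$, and it is at least $\eta/2$ on $[t_0,\min\supp\mu]$ if that interval is nonempty. So Eq.~\eqref{eq:PDE} is uniformly parabolic on $\mathbf 1^\perp$, which is all that derivatives of order at least two involve. Rescale $[t,(1+t)/2]$ parabolically to unit length. The gradient remains bounded by one, and the coefficient $\gamma\sqrt{1-t}$ is bounded by Lemma~\ref{le:scale}. The standard interior estimates, obtained from Duhamel's formula, give $|\nabla^ju|\le C_j(1-t)^{(1-j)/2}$. Together with Eq.~\eqref{eq:crude} this is Eq.~\eqref{eq:R1}.

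In both cases Eq.~\eqref{eq:R2} follows at support points in $\mathcal J$, since Eqs.~\eqref{eq:onsupp} and~\eqref{eq:compare} give $r^0\le C\chi^0(1-t)\le C\Lambda\ell$.

Now suppose that $(t_1,t_2)$ is a maximal interval free of $\supp\mu$, with $t_2\in\mathcal J\cap\supp\mu$. Since $r''(t,0)\ge0$, Eq.~\eqref{eq:FP} gives $\partial_t\ln r^0\ge-\alpha\gamma\chi^0=2\gamma\,\partial_t\phi(t,0)$. For $\max(t_0,t_1)\le s<t_2$ we obtain, using Eq.~\eqref{eq:width} and Lemma~\ref{le:scale},
\[
\ln\frac{r(s,0)}{r(t_2,0)}\le2\gamma(s)[\phi(s,0)-\phi(1,0)]\le C\gamma(s)\sqrt{1-s}\le C\ .
\]
Thus $r(s,0)\le C\Lambda\ell(t_2)$. Because $r(t_0,0)=1$, this forces $t_1>t_0$, and so $t_1\in\supp\mu$. At $t_1$, Eqs.~\eqref{eq:onsupp}, \eqref{eq:compare} and~\eqref{eq:width} give $1-t_1\le C\Lambda\ell(t_2)\ell(t_1)$. Hence $\ell(t_1)\le C\Lambda\ell(t_2)$. All times in $[t_1,t_2]$ are therefore $\Lambda'$-regular with small $\ell$, for some $\Lambda'$ independent of $T$ and $\varepsilon$.

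On the gap, $\gamma$ and $\dot q=V$ are constant, so $\ddot\psi=|V|^2-g_V$ and $\ddot g_V=\mathcal Q_V$. By Lemma~\ref{le:stat}, $\psi$ is minimal at both ends and $\dot\psi$ vanishes there. Consequently $g_V\le|V|^2$ at both ends, while the mean of $g_V$ over the gap equals $|V|^2$. So $g_V$ has an interior maximum with value at least $|V|^2$. At this point $\mathcal Q_V\le0$, which contradicts Lemma~\ref{le:positive}. We have proved that
\begin{equation}
\mathcal J\subset\supp\mu\ .
\end{equation}

\subsection{Continuous part and marginal stability}

Since $\Gamma=q$ on $\mathcal J$, we have $\mathcal R_t\dot q=\dot q$ almost everywhere there. By continuity and compactness, $\mathcal R_t$ has a nonzero fixed point $V\ge0$ for every $t\in\mathcal J$.

Any such $V$ is positive definite on $\mathbf 1^\perp$. Indeed, $V\xi=0$ implies $\E(A\xi\cdot VA\xi)=0$. Since $n>0$, the kernel of $V$ in $\mathbf 1^\perp$ is invariant under all matrices $A(t,x)$. Sending all but two coordinates to $-\infty$, we see that it is invariant under all $(\mathbf e_a-\mathbf e_b)(\mathbf e_a-\mathbf e_b)^{\mathsf T}$. Each vector $\mathbf e_a-\mathbf e_b$ thus lies in the kernel or is orthogonal to it. Two such vectors with a common index are not orthogonal, so all of them behave alike, and the kernel is trivial.

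If $V'$ is another fixed point, then $V'-sV$ is positive semidefinite and singular on $\mathbf 1^\perp$ for a suitable real $s$. It must vanish, so the eigenvalue one is simple. It is also the largest eigenvalue, because $\mathcal R_t$ preserves the order and hence the inequalities $-sV\le V'\le sV$ for arbitrary $V'$. This proves marginal stability. It also shows that $\dot q$, the eigenvector with unit trace, is a smooth function of $\mathcal R_t$.

We next adapt the bootstrap of Auffinger and Chen.\cite{AC15} By It\^o's formula, the time derivative of the expectation of a polynomial in derivatives of $u$ is a polynomial in $\gamma$, $\dot q$ and expectations of the same kind. All these expectations are therefore Lipschitz, and so is $\dot q$ on $\mathcal J$. Differentiating $\mathcal R_t\dot q=\dot q$ gives
\begin{equation}\label{eq:rot}
\mathcal C(V',\dot q,\dot q)=V'\cdot(1-\mathcal R_t)\ddot q\qquad\text{for all }V'\ .
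\end{equation}
The choice $V'=\dot q$ yields $\mathcal C(\dot q,\dot q,\dot q)=0$. With $V=\dot q$ this reads
\begin{equation}\label{eq:gamma}
\gamma(t)=\frac{\E\,u_{ijk}u_{ijk}}{2\,\E\tr(AV)^3}\ .
\end{equation}
The denominator is positive by Lemma~\ref{le:positive}, which applies because $g_V=|V|^2$. By right continuity, Eq.~\eqref{eq:gamma} holds at every $t\in\mathcal J\setminus\{t_*\}$. So $\gamma$ is Lipschitz there. Each repetition of the argument gains one derivative, and $\gamma$ and $q$ are $C^\infty$ in the interior of $\mathcal J$.

Differentiating $\mathcal C(\dot q,\dot q,\dot q)=0$ and using Eq.~\eqref{eq:rot} with $V'=\ddot q$, we obtain
\begin{equation}\label{eq:slope}
2\dot\gamma\;\E\tr(A\dot q)^3=\mathcal Q_{\dot q}+3\,\ddot q\cdot(1-\mathcal R_t)\ddot q\ .
\end{equation}
The last term is nonnegative, so Lemma~\ref{le:positive} gives $\dot\gamma\ge c\ell^{-3}>0$. This proves statement (b) in both theorems.

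It remains to examine $t_*$. There $\ell\le CT$, and the regularity constant depends only on $p$ and $\eta$. Since $\gamma=\beta$ on $[t_*,1]$, every pair has $B=\tanh\beta y$, $z=\beta B$ and $\chi^0=\beta$. Take $V=\dot q(t_*-)$. Then $g_V=|V|^2$, so $G_{ab}\ge c$ for some pair. For this pair $r^0\ge cT$ by Eq.~\eqref{eq:moments}. Equations~\eqref{eq:onsupp} and~\eqref{eq:compare} give $1-t_*\ge cT^2$. With Lemma~\ref{le:scale} this proves (a).

It follows that $\ell$ is comparable to $\sqrt{1-t}$ on $\mathcal J$. For a symmetric minimizer $\ddot q=0$, and Eq.~\eqref{eq:slope} and Lemma~\ref{le:positive} give Eq.~\eqref{eq:density}. These bounds on $\dot\gamma$ are uniform in $T$ and pass to limits. Theorem~\ref{th:sym} is proved.

For (c) we use an integration by parts like the one in Ref.~\onlinecite{Lop26}. Put $m=\mu([0,t_*))$. Letting $t\uparrow t_*$ in $0\le r'/r\le\gamma B$ gives $0\le r'/r\le mz$ at $t_*$. Since $z'=\beta\chi$ and $-w'/w=4z-r'/r$, every pair satisfies
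\[
(4-m)\av{z^2}\le\beta\av\chi\le4\av{z^2}\ .
\]
Let $t\uparrow t_*$ in Eq.~\eqref{eq:gamma} and insert Eq.~\eqref{eq:sums}. By Lemma~\ref{le:positive} the error terms are relatively small, so
\[
\frac12-o(1)\le m\le\frac2{4-m}+o(1)\ .
\]
For $m\le1$ the upper bound means $m\le2-\sqrt2+o(1)$. Theorem~\ref{th:main} is proved.

\subsection{Unconstrained proportions}\label{sec:free}

We finally prove Theorem~\ref{th:free}. Constants here depend only on $p$, $J_0$ and $h$. Let $d$ be a maximizer in Eq.~\eqref{eq:Parisi} and let $\nu$ be the uniform probability vector. For $0<s<T$ put $d'=(1-s)d+s\nu$, and let $(\lambda,q,\mu)$ minimize $\mathcal P_{d'}$. Maximality of $d$ and Eq.~\eqref{eq:Guerra} give
\[
-Cs\le U(d')-U(d)\le F(d)-F(d')\le s\lambda\cdot(\nu-d)+\beta s^2/2\ .
\]
Hence $\lambda\cdot(\nu-d')=(1-s)\lambda\cdot(\nu-d)\ge-C$. Equation~\eqref{eq:first} gives $\lambda\cdot d'\ge-C$, and so $\lambda\cdot\nu\ge-C$. Since $\max_a\lambda_a=0$, we get $|\lambda|\le C$. Equation~\eqref{eq:first} also gives $\int\gamma\le C$. Thus $X_1$ lies within a constant distance $C_2$ of a vector $Z$ with independent centered Gaussian coordinates of variances $d'_a$.

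Order the states so that $d'_1\ge\dots\ge d'_p$, and let $j<p$. The event that $Z_a\le-2C_2$ for all $a\le j$ and $Z_{j+1}\ge0$ has probability at least a positive increasing function of $d'_j$. On this event the states $a>j$ carry at least $1/p$ of the weight of $M(1,X_1)$. Since $\E M=d'$, a positive lower bound on $d'_j$ yields one on $d'_{j+1}$. Starting from $d'_1\ge1/p$ we obtain $d'_p\ge\eta$, with $\eta>0$ independent of $T$ and $s$. Letting $s\to0$ proves the first claim, so Theorem~\ref{th:main} applies at $d$.

At this $d$, the infimum of $\mathcal P_d$ over measures with at most $K+1$ atoms is attained by compactness. At low temperatures it is strictly larger than $F(d)$, because every true minimizer has an absolutely continuous part. Therefore $-f_K>-f$, which completes the proof.

\section{Conclusions}

We proved that the mean-field Potts glass breaks replica symmetry continuously at all sufficiently low temperatures, for every number of states, mean exchange and field. This establishes the low-temperature phase predicted in Ref.~\onlinecite{GKS85}. It also confirms, for this model, the conclusion of Ref.~\onlinecite{JKK15} that a continuous hierarchy is unavoidable and does not depend on spin-reflection symmetry. Permutation symmetry of the states is not needed either.

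Two facts produce the continuum. The entropy inequality limits how fast the hierarchy can grow and places its deepest level at a distance of order $T^2$ from the maximal overlap. Near that level the fluctuations come from the boundaries between pairs of states, and each boundary contributes a convex term to the stability function. A convex stability function is incompatible with a gap between two neighboring hierarchies.

Our results concern minimizers of the Parisi functional at low temperatures and large overlaps. They do not describe the small remaining weight of the Parisi measure at lower overlaps, and they do not locate the temperature at which the continuous part first appears. In particular, they do not decide between the one-step and continuous solutions immediately below the glass transition.

\end{document}
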